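\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\leaf}{\mathrm{leaf}}

\begin{document}

\title{\bf $k$-Median Clustering on Oblivious Trees:\\ HST Initialization without Paying the Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent HST initialization chooses $k$-median centers by embedding a public metric space into a random tree and searching the tree with the counts of the data points. Its multiplicative error is bounded through the distortion of the embedding, which is $\Theta(\log n)$ even for planar graphs. We ask whether the centers must be as bad as the tree, and show that they can be exponentially better. For every planar metric, we construct a random tree, independent of the data and of $k$, on which HST initialization has multiplicative error $O(\log\log k+\log\log\log n)$ with probability $0.99$. The same bound holds for every exact optimum of the tree instance. It extends to graphs excluding a fixed minor and to metrics of bounded doubling dimension. For $n$ points in Euclidean space of any dimension, we obtain $O(\sqrt{\log n}\log\log n)$, and we prove that every data-independent tree has error $\Omega(\sqrt{\log n})$ in the worst case. The upper bounds persist under differential privacy, with an additive error linear in $k$.
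\end{abstract}

\section{Introduction}

In $k$-median clustering, we are given demand points $D$ in a metric space $U$, and we look for $k$ centers minimizing the total distance from the demands to their nearest centers. An output $F$ has \textit{multiplicative error} $\alpha$ and \textit{additive error} $\xi$ if
$$\cost(F,D)\le \alpha\,\OPT_k(D)+\xi .$$
One of the oldest approaches replaces $U$ by a random hierarchically well-separated tree (HST) and solves the problem there \citep{Bartal96}. The resulting error is at most the expected distortion of the embedding, which is $O(\log n)$ \citep{FRT04}. Distortion $\Omega(\log n)$ is unavoidable even for series-parallel graphs \citep{GNRS04}, so this argument gives nothing better on planar graphs than on arbitrary metrics.

Constant error is achievable by other methods \citep{Arya04,Thorup05}, and doubling metrics have fast approximation schemes \citep{CFS21}. Trees remain in use because they can be \textit{oblivious}: the tree is drawn from $U$ alone, and the data enter only through one counter per node. This is convenient for parallel, dynamic and private computation \citep{CLNSS21,Goranci25,CEL22}.

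\vspace{0.1in}
\noindent\textbf{Choosing initial centers from a tree.} \citet{FLL22} proposed HST initialization as an alternative to $k$-median++, whose error is $\Theta(\log k)$ \citep{AV07,KN26}. Their method scores each node by its count times its scale, selects $k$ disjoint subtrees of high score, and descends greedily in each. They prove a constant error in the tree metric and multiply it by the distortion. A related greedy rule solves the tree instance exactly \citep{CLNSS21}. Error $O(\log k)$ is possible if the tree is built after the data have been summarized (\citealp{BGT12}; see also \citealp{CCGG98}), but such a tree is no longer oblivious.

All these analyses bound the cost of the centers \textit{in the tree}. An initialization method, however, keeps the centers and discards the tree. A demand that the tree places far from its center does no harm unless it changes which centers are chosen. This suggests the question studied here:
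\begin{quote}
\textit{Can an oblivious tree produce centers that are much better than its distortion?}
\end{quote}

\noindent\textbf{Private clustering.} In the model of \citet{GLMRT10}, $U$ is public and $D$ is private, so an oblivious tree costs no privacy. With noisy counts, \citet{FLL22} obtain multiplicative error $O(\log n)$ and additive error $O(\epsilon^{-1}k\triangle\log^2 n)$, where $\triangle$ is the diameter. The tree-based algorithm of \citet{CEL22} has multiplicative error $O(d^{3/2}\log n)$ in $\mathbb R^d$. Private algorithms with constant multiplicative error are known \citep{JNN21,GKKMS24}, but they query the data adaptively instead of reading one fixed histogram.

\vspace{0.1in}
\noindent\textbf{Our contributions} are as follows (see Table~\ref{tab}).
\begin{itemize}
\item We construct an oblivious HST on which the search of \citet{FLL22}, unchanged, has error $O(\log\log k+\log\log\log n)$ in planar, minor-free and doubling metrics (Theorem~\ref{thm:main}). Every exact optimum of the tree instance has the same guarantee. We know of no earlier bound for these classes that is better than the logarithmic ones above.
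\item The guarantee tolerates noisy counts. This gives a private initialization with the same multiplicative error and additive error $O(\epsilon^{-1}k\triangle\log(n\log\triangle))$ (Theorem~\ref{thm:dp}).
\item We prove lower bounds for all oblivious HSTs (Theorem~\ref{thm:lower}). They show that our dependence on the dimension or the excluded minor is nearly optimal, and that error $\Omega(\log n)$ is necessary in general metrics even for constant $k$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Metric & Error of our tree & Any oblivious HST\\
\midrule
Planar graph & $O(\log \ell)$ & \\
Graph with no $p$-clique minor & $O(\log p\cdot\log(\ell\log p))$ & $\Omega(\log p)$\\
Doubling dimension $d$ & $O(d\log(d\ell))$ & $\Omega(d)$\\
Euclidean space $\mathbb R^d$ & $O(\sqrt d\log(d\ell))$ & $\Omega(\sqrt d)$\\
Euclidean, any dimension & $O(\sqrt{\log n}\log\log n)$ & $\Omega(\sqrt{\log n})$\\
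\bottomrule
\end{tabular}
\caption{Multiplicative error with constant probability, where $\ell=\log(k\log n)$. The lower bounds are for the worst metric in the class and the worst $D$ and $k$.}\label{tab}
\end{table}

We borrow several ideas. Solving on a tree and evaluating in the original metric is known to help for optimal transport \citep{BDIRW20}. Counting heavy cells is a standard tool for clustering \citep{FS05}. Our tree repeatedly extracts the interiors of padded clusters, as in \citet{LN03}. It perturbs their boundaries with random functions of the kind introduced by \citet{Rao99}, and we analyze the perturbation in the spirit of the isolation lemma of \citet{MVV87}.

\section{Background and Setup}

\subsection{Metric $k$-Median and Privacy}

Let $(U,\rho)$ be a finite metric space, scaled so that distinct points are at distance at least $4$. Let $\triangle$ be its diameter and $L=\lceil\log_2\triangle\rceil$. The demands form a multiset $D$ of points of $U$, and $n=\max\{|U|,|D|\}$. For $1\le k\le|U|$, put
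$$\cost(F,D)=\sum_{x\in D}\rho(x,F),\qquad \OPT=\OPT_k(D)=\min_{F\subseteq U,\,|F|=k}\cost(F,D).$$
All constants in $O(\cdot)$ are absolute, and there $\log z$ means $\max\{1,\log_2z\}$.

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if adding or removing one demand changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Adding independent $Lap(1/\epsilon)$ noise to the counts of disjoint sets is $\epsilon$-DP, and the privacy parameters of several releases add \citep{DMNS06}.

\subsection{Decompositions at a Single Scale}

For a partition $P$, let $P(x)$ be the cluster containing $x$. We equip partitions with a function $\varphi$ measuring how deep a point lies in its cluster.

\begin{definition}\label{def:dec}
Let $1\le\beta\le K$. The space $U$ is $(\beta,K)$-decomposable if, for every scale $r>0$, there is a random pair $(P,\varphi)$, consisting of a partition into clusters of diameter at most $r$ and a function $\varphi:U\to[0,1]$, with the following properties. Let $\omega(x,y)=|\varphi(x)-\varphi(y)|$ if $P(x)=P(y)$, and $\omega(x,y)=\varphi(x)+\varphi(y)$ otherwise. Then for all $x,y\in U$,
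$$\Pr[\varphi(x)=1]\ge\tfrac12,\qquad \E\,\omega(x,y)\le\beta\rho(x,y)/r,\qquad \omega(x,y)\le K\rho(x,y)/r\ \text{ always}.$$
\end{definition}

This is a form of padded decomposition. We need two parameters only in the Euclidean case.

\begin{proposition}\label{prop:dec}
One can take $\beta=K=O(\log p)$ for shortest-path metrics of weighted graphs with no $p$-clique minor, and $\beta=K=O(d)$ for doubling dimension $d\ge1$. For $U\subset\mathbb R^d$, one can take $\beta=O(\sqrt{d'})$ and $K=O(d')$, where $d'=\min\{d,\log n\}$.
\end{proposition}

Proofs omitted from the main text are in Appendix~\ref{sec:proofs}.

\section{Initialization via a Perturbed HST}

\subsection{The Tree}

An HST is a sequence of nested partitions of $U$, at levels $0,\dots,L$, whose parts are called nodes. The root $U$ has level $L$. A node $v$ of level $h_v$ has diameter at most $2^{h_v}$, so the nodes of level $0$ are single points. The edge from $v$ to its parent has length $2^{h_v}$, and $\rho^T$ denotes the tree metric. Two points are \textit{separated at level $j$} if they lie in different nodes of that level.

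Algorithm~\ref{alg:tree} builds our tree. Each round captures the points lying deep in their clusters. The function $\psi$ moves the boundary of the captured set slightly, and independently at every smaller scale. A round captures each point with probability at least $1/2$, so $O(\log n)$ rounds per level suffice in expectation. For the analysis, we let the rounds continue forever.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{A $(\beta,K)$-decomposable space $U$. All random choices are independent.}
\For{each level $i=0,\dots,L-1$ and each round $t=1,2,\dots$}{
Draw $(P,\varphi)$ at scale $2^i$\;
For $a=1,\dots,i$, draw $(P_a,\varphi_a)$ at scale $2^{i-a}$ and a uniform $\xi_a(Q)\in[0,1]$ for each $Q\in P_a$\;
Set $\psi(x)=\frac1{4K}\sum_{a=1}^{i}2^{-a}a^{-2}\,\xi_a(P_a(x))\,\varphi_a(x)$ and $g=\varphi+\psi$\;
Draw $\theta$ uniformly from $[1/2,1]$; the round \textit{captures} $\Gamma=\{x\in U:g(x)\ge\theta\}$\;
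Give each $x\in\Gamma$ that has no level-$i$ label yet the label $(t,P(x))$\;
}
\KwOut{The HST whose level-$j$ nodes are the classes of points with equal labels at all levels $i\ge j$}
\caption{Perturbed HST}\label{alg:tree}
\end{algorithm}

We say that round $(i,t)$ \textit{cuts} a set $Q$ if it captures some but not all of $Q$, and no earlier round of level $i$ captured all of $Q$. Let $Z_j(Q)$ be the number of rounds at levels $i\ge j$ that cut $Q$.

\begin{lemma}[Cuts]\label{lem:cuts}
Points $x,y$ are separated at level $j$ with probability at most $24\beta\rho(x,y)/2^j$. If $Q\ne\emptyset$ has diameter at most $\sigma$ and $2^j\ge32K\sigma$, then:
\begin{enumerate}[(a)]
\item $Q$ meets at most $2^{Z_j(Q)}$ nodes of level $j$, and at most $1+64K\sigma/2^j$ in expectation;
\item $\Pr[Z_j(Q)\ge2]\le(16K\sigma/2^j)^2$;
\item for $i\ge j$, round $(i,t)$ cuts $Q$ with probability at most $(5/8)^{t-1}\cdot4K\sigma/2^i$.
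\end{enumerate}
\end{lemma}

\subsection{The Search Algorithm}

Let $N_v$ be the number of demands in $v$. The \textit{score} of $v$ is $s(v)=N_v2^{h_v}$. With $\hat s=s$, Algorithm~\ref{alg:search} is the search of \citet{FLL22}, written so that nodes are examined one at a time. A member of a set of nodes is \textit{minimal} if it has no proper descendant in the set. Adding a node raises the number of minimal members by $0$ or $1$, so the prefix $S$ below exists.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{An HST, values $\hat s(v)$, and $k$}
Order the nodes by decreasing $\hat s$, breaking ties arbitrarily\;
\textit{Subtree search:} let $S$ be the shortest prefix with $k$ minimal members\;
\textit{Leaf search:} let $\leaf(v)$ be the point reached from $v$ by always moving to the earliest child in the order\;
\KwOut{$F=\{\leaf(v):v\text{ is minimal in }S\}$}
\caption{HST initialization}\label{alg:search}
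\end{algorithm}

The next definition lets us treat exact counts, noisy counts and tree optima together.

\begin{definition}
For $\gamma\ge0$, the values $\hat s$ are $\gamma$-accurate if $s(v)-\gamma\le\hat s(v)\le2s(v)+\gamma$ for every $v$, and every non-root node with $\hat s(v)>3\gamma$ has a smaller value than its parent.
\end{definition}

\begin{lemma}\label{lem:rank}
If $|\hat s(v)-s(v)|\le\gamma$ for all $v$, then $\hat s$ is $\gamma$-accurate. Moreover, for every $\gamma>0$, every optimal set of $k$ centers in $(U,\rho^T)$ is an output of Algorithm~\ref{alg:search} for some $\gamma$-accurate values.
\end{lemma}

\subsection{Approximation Error in the Original Metric}

Fix $D$ and $k$ with $\OPT>0$, and fix $\eta\in(0,1/2]$. Take an optimal solution in $(U,\rho)$, assign each demand $x$ to a nearest center $c(x)$, and let $C$ be the set of centers that are used. If $x\ne c(x)$, let $\sigma_x$ be $\rho(x,c(x))$ rounded up to a power of two; otherwise let $\sigma_x=0$. Thus $\sum_x\sigma_x\le2\OPT$.

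For $c\in C$, let $D_c$ be its demands, $w_c=|D_c|$, and $r_c=\rho(c,C\setminus\{c\})$, with $r_c=\triangle$ if $|C|=1$. The product $w_cr_c$ bounds the cost of closing $c$ when another center exists. Define
$$\tau=\min\big\{z>0:\ z\cdot|\{c:w_cr_c\le z\}|\ge\OPT\big\}.$$
Then
\begin{equation}\label{eq:tau}
\tau\ge\OPT/k,\qquad |\{c:w_cr_c<\tau\}|\le\OPT/\tau\le|\{c:w_cr_c\le\tau\}|.
\end{equation}

The search can go wrong in two ways. First, it may lose track of a cluster that the tree breaks into many pieces. For a triple of demands, take $2^j$, where $j$ is the highest level at which they lie in three different nodes, or $0$ if there is no such level. Let $\kappa_c$ be the average of this number over $D_c^3$.

Second, it may spend a center on an \textit{orphan}, a node containing no point of $C$. For $\Lambda\ge\tau$, put
$$\Phi(\Lambda)=\sum_{v\text{ orphan},\ s(v)\ge\tau/80}\min\{s(v),\Lambda\}.$$
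Finally, let $A(\lambda)$ be the largest number of pairwise disjoint nodes with score at least $\lambda$. The first lemma is deterministic and holds for every HST.

\begin{lemma}[Subtree and leaf search]\label{lem:search}
If $\Lambda\ge\tau$ and $A(\Lambda)\le k$, then for any $\gamma$-accurate values,
$$\cost(F,D)=O\Big(\OPT+\sum_{c\in C}w_c\kappa_c+\Phi(\Lambda)+k\gamma\Big).$$
\end{lemma}

For the perturbed HST, $\Lambda$ can be taken close to $\tau$.

\begin{lemma}[Relevant scores]\label{lem:range}
There are an integer $J=O(\log(Kk\log n/\eta))$ and a number $\Lambda$ with $\tau\le\Lambda=O(\beta J\tau/\eta)$, neither depending on the tree, such that the following event $\mathcal G$ has probability at least $1-\eta/2$:
\begin{enumerate}[(i)]
\item if $2^j\ge\tau/(80n)$ and a demand $x$ is separated from $c(x)$ at level $j$, then $2^j<2^J\sigma_x$;
\item $A(\Lambda)\le k$.
\end{enumerate}
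\end{lemma}

The main step is the following bound.

\begin{lemma}[Orphans]\label{lem:orphan}
$\E[\Phi(\Lambda)\mathbf 1_{\mathcal G}]=O(\beta\log(KJ/\eta))\,\OPT$.
\end{lemma}

Here is the idea. A demand $x$ contributes $O(\beta\sigma_x)$ per level to the expected score of orphans, and summing over all levels gives the usual distortion bound. For a cut to create an orphan, however, it must pass between each demand of that orphan and the demand's center. The perturbation makes it unlikely that one cut does this at two distant places. So the part of the orphan cut off together with $x$ lies in a small ball around $x$. The number of demands in that ball does not depend on the tree, and it determines, up to $O(\log(KJ/\eta))$ levels, where $x$ can contribute to a relevant score.

\begin{theorem}\label{thm:main}
Let $U$ be $(\beta,K)$-decomposable, and draw an HST by Algorithm~\ref{alg:tree}. For every $D$, $k$ and $\eta\in(0,1/2]$, the following holds with probability at least $1-\eta$. For all $\gamma\ge0$ and all $\gamma$-accurate values, the output of Algorithm~\ref{alg:search} satisfies
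$$\cost(F,D)\le\alpha\,\OPT_k(D)+O(k\gamma),\qquad \alpha=O\Big(\frac\beta\eta\,\log\frac{K\log(k\log n)}{\eta}\Big).$$
In particular, HST initialization with exact counts, and every optimal solution in the tree metric, have cost at most $\alpha\,\OPT_k(D)$.
\end{theorem}

Together with Proposition~\ref{prop:dec}, this gives the upper bounds in Table~\ref{tab}.

\begin{remark}
Without privacy, one can run the method with $\eta=1/2$ on $\lceil\log_2(1/\delta)\rceil$ independent trees and keep the cheapest output. The failure probability drops to $\delta$ with no loss in $\alpha$.
\end{remark}

\section{HST Initialization with Differential Privacy}

We use the geometric allocation of noise of \citet{FLL22}. For every node of the perturbed HST, release
$$\hat N_v=N_v+Lap(2^{L-h_v+1}/\epsilon),$$
and run Algorithm~\ref{alg:search} with $\hat s(v)=\hat N_v2^{h_v}$.

\begin{theorem}\label{thm:dp}
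This release is $\epsilon$-DP. For each $D$ and $k$, with probability at least $1-2\eta$,
$$\cost(F,D)\le\alpha\,\OPT_k(D)+O\big(\epsilon^{-1}k\triangle\log(nL/\eta)\big),$$
where $\alpha$ is as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
The tree is independent of $D$. Level $j$ uses privacy $\epsilon2^{j-L-1}$, and these sum to less than $\epsilon$. Each error $\hat s(v)-s(v)$ has distribution $Lap(2^{L+1}/\epsilon)$, and there are at most $n(L+1)$ nodes. With probability at least $1-\eta$, all errors are therefore at most $\gamma=2^{L+1}\epsilon^{-1}\ln(n(L+1)/\eta)$ in absolute value. Apply Lemma~\ref{lem:rank} and Theorem~\ref{thm:main}.
\end{proof}

The release does not depend on $k$, so any number of values of $k$ can be tried at no further cost in privacy.

\section{Lower Bounds}

The factor $\beta$ in Theorem~\ref{thm:main} cannot be removed by choosing a different tree.

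\begin{theorem}\label{thm:lower}
In each case below, for every distribution over HSTs on $U$, there is a multiset $D$ of size $k+3$ with the following property. With probability at least $0.9$, HST initialization with exact counts and all optimal solutions in the tree metric have the stated multiplicative error.
\begin{enumerate}[(a)]
\item $U$ is the Euclidean cube $\{0,1\}^d$ (rescaled), $d$ is large, $k=\lceil e^{d/20}\rceil$, and the error is $\Omega(\sqrt d)$.
\item $U$ is a suitable expander graph on $n$ vertices, $n$ is large, $k$ is an absolute constant, and the error is $\Omega(\log n)$.
\end{enumerate}
\end{theorem}

In (a) we have $n=2^d$. A graph on $n$ vertices has doubling dimension at most $\log_2n$ and no $(n+1)$-clique minor. Hence the theorem gives all the lower bounds in Table~\ref{tab}. Part (b) also shows that, for general metrics and oblivious trees, the $O(\log n)$ factor of \citet{FLL22} is optimal.

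\section{Conclusion}

An oblivious tree can identify good $k$-median centers even where it cannot preserve distances. In planar and doubling metrics, the error of HST initialization can be made doubly logarithmic, with or without privacy. We have not determined whether constant error is possible in these classes, or whether standard unperturbed constructions achieve our bounds. Our guarantees hold in probability rather than in expectation, and we have not optimized the constants, which are large.

\begin{thebibliography}{99}\small
\bibitem[Arthur and Vassilvitskii(2007)]{AV07} D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. \textit{SODA}, 2007.
\bibitem[Arya et al.(2004)]{Arya04} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. \textit{SIAM J. Comput.}, 2004.
\bibitem[Backurs et al.(2020)]{BDIRW20} A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner. Scalable nearest neighbor search for optimal transport. \textit{ICML}, 2020.
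\bibitem[Bartal(1996)]{Bartal96} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \textit{FOCS}, 1996.
\bibitem[Blelloch et al.(2012)]{BGT12} G. Blelloch, A. Gupta, and K. Tangwongsan. Parallel probabilistic tree embeddings, $k$-median, and buy-at-bulk network design. \textit{SPAA}, 2012.
\bibitem[Charikar et al.(1998a)]{CCGG98} M. Charikar, C. Chekuri, A. Goel, and S. Guha. Rounding via trees: Deterministic approximation algorithms for group Steiner trees and $k$-median. \textit{STOC}, 1998.
\bibitem[Charikar et al.(1998b)]{CCGGP98} M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. \textit{FOCS}, 1998.
\bibitem[Cohen-Addad et al.(2021a)]{CFS21} V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \textit{J. ACM}, 2021.
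\bibitem[Cohen-Addad et al.(2021b)]{CLNSS21} V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson. Parallel and efficient hierarchical $k$-median clustering. \textit{NeurIPS}, 2021.
\bibitem[Cohen-Addad et al.(2022)]{CEL22} V. Cohen-Addad, A. Epasto, S. Lattanzi, V. Mirrokni, A. Munoz, D. Saulpic, C. Schwiegelshohn, and S. Vassilvitskii. Scalable differentially private clustering via hierarchically separated trees. \textit{KDD}, 2022.
\bibitem[Conroy and Filtser(2025)]{CF25} J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. \textit{STOC}, 2025.
\bibitem[Dwork et al.(2006)]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \textit{TCC}, 2006.
\bibitem[Fakcharoenphol et al.(2004)]{FRT04} J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \textit{J. Comput. Syst. Sci.}, 2004.
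\bibitem[Fan et al.(2022)]{FLL22} C. Fan, P. Li, and X. Li. $k$-Median clustering via metric embedding: Towards better initialization with differential privacy. arXiv:2206.12895, 2022.
\bibitem[Frahling and Sohler(2005)]{FS05} G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. \textit{STOC}, 2005.
\bibitem[Ghazi et al.(2024)]{GKKMS24} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. \textit{ICML}, 2024.
\bibitem[Goranci et al.(2025)]{Goranci25} G. Goranci, S. H.-C. Jiang, P. Kiss, Q. Kong, Y. Qian, and E. Szilagyi. Tree embedding in high dimensions: Dynamic and massively parallel. arXiv:2510.22490, 2025.
\bibitem[Gupta et al.(2003)]{GKL03} A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. \textit{FOCS}, 2003.
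\bibitem[Gupta et al.(2004)]{GNRS04} A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. \textit{Combinatorica}, 2004.
\bibitem[Gupta et al.(2010)]{GLMRT10} A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. \textit{SODA}, 2010.
\bibitem[Hoory et al.(2006)]{HLW06} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \textit{Bull. AMS}, 2006.
\bibitem[Kaplan and Naori(2026)]{KN26} H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
\bibitem[Klein et al.(1993)]{KPR93} P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. \textit{STOC}, 1993.
\bibitem[Lee and Naor(2003)]{LN03} J. R. Lee and A. Naor. Metric decomposition, smooth measures, and clustering. Manuscript, 2003.
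\bibitem[Mulmuley et al.(1987)]{MVV87} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \textit{Combinatorica}, 1987.
\bibitem[O'Donnell(2014)]{OD14} R. O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Rao(1999)]{Rao99} S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. \textit{SoCG}, 1999.
\bibitem[Thorup(2005)]{Thorup05} M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \textit{SIAM J. Comput.}, 2005.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:dec}}

\begin{proof}
A metric is $\beta_0$-padded if, for every $r$, there is a random partition into clusters of diameter at most $r$ such that each ball of radius $r/\beta_0$ lies in one cluster with probability at least $1/2$. This holds with $\beta_0=O(\log p)$ for graphs with no $p$-clique minor (\citealp{CF25}, improving \citealp{KPR93}), and with $\beta_0=O(d)$ for doubling dimension $d$ \citep{GKL03}. Taking $\varphi(x)=\min\{1,\beta_0\rho(x,U\setminus P(x))/r\}$ gives $\beta=K=2\beta_0$.

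In $\mathbb R^d$, use ball carving \citep{CCGGP98}. Balls of radius $r/2$ arrive as a homogeneous Poisson process in space and time, and each point of $\mathbb R^d$ joins the first ball containing it. Put $K=8d$ and $\varphi(x)=\min\{1,K\operatorname{dist}(x,\mathbb R^d\setminus P(x))/r\}$. The first ball meeting the ball of radius $r/K$ around $x$ contains it with probability $((K-2)/(K+2))^d\ge1/2$. In that case $\varphi(x)=1$.

If $P(x)\neq P(y)$, then $\varphi$ vanishes somewhere on the segment $[x,y]$. It follows that $\varphi$ is $(K/r)$-Lipschitz, and that $\omega(x,y)$ is at most the variation of $\varphi$ along $[x,y]$. By Rademacher's theorem and translation invariance, $\varphi$ is almost surely differentiable at each fixed point. The gradient there has a rotation-invariant law and norm at most $K/r$. The expected variation is thus at most $K\|x-y\|/(r\sqrt d)$, giving $\beta=8\sqrt d$. If $d>\log n$, first embed $U$ into $O(\log n)$ dimensions with distortion $2$ by the Johnson--Lindenstrauss lemma. This affects the parameters by a constant factor.
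\end{proof}

\subsection{Proof of Lemma~\ref{lem:cuts}}

\begin{proof}
Consider one round at level $i$. By Definition~\ref{def:dec}, the function $x\mapsto\xi_a(P_a(x))\varphi_a(x)$ is $K2^{a-i}$-Lipschitz. Hence $0\le\psi\le1/4$ and $\psi$ is $2^{-i}$-Lipschitz, so
\begin{equation}\label{eq:lip}
|g(x)-g(y)|\le2K\rho(x,y)/2^i,\qquad \E|g(x)-g(y)|\le2\beta\rho(x,y)/2^i .
\end{equation}
A point with $\varphi(x)=1$ is captured. A captured point has $\varphi(x)\ge1/4$, and therefore
\begin{equation}\label{eq:deep}
x\in\Gamma\text{ and }\rho(x,y)<2^i/(4K)\quad\Longrightarrow\quad P(y)=P(x).
\end{equation}

The threshold $\theta$ has density $2$, so exactly one of $x,y$ is captured with probability at most $4\beta\rho(x,y)/2^i$. If both are captured in different clusters, then $\omega(x,y)\ge1/2$, which has probability at most $2\beta\rho(x,y)/2^i$. Both points are still unlabeled before round $t$ with probability at most $2^{1-t}$. Summing over $t$ and over $i\ge j$ proves the first claim.

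By \eqref{eq:lip}, a round captures some but not all of $Q$ with probability at most $4K\sigma/2^i\le1/8$. It captures some of $Q$ with probability at least $1/2$, and hence all of $Q$ with probability at least $3/8$. This gives (c). It also shows that the number $z_i$ of rounds at level $i$ cutting $Q$ is geometric, with $\Pr[z_i\ge m]=p_i^m$ and $p_i\le8K\sigma/2^i\le1/4$. The $z_i$ are independent, so $\Pr[Z_j(Q)\ge2]\le(\sum_{i\ge j}p_i)^2$, which gives (b).

By \eqref{eq:deep}, the points of $Q$ receive at most $1+z_i$ labels at level $i$. So $Q$ meets at most $\prod_{i\ge j}(1+z_i)\le2^{Z_j(Q)}$ nodes of level $j$. The expectation of the product is at most $\exp(2\sum_{i\ge j}p_i)\le\exp(32K\sigma/2^j)\le1+64K\sigma/2^j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}

\begin{proof}
The parent of $v$ has score at least $2s(v)$. Under the first assumption its value is at least $2\hat s(v)-3\gamma$, which exceeds $\hat s(v)$ when $\hat s(v)>3\gamma$.

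The second claim is a version of the optimality of greedy selection on HSTs \citep{CLNSS21}. The tree cost of $F$ is $2\sum_{v\cap F=\emptyset}s(v)$, so an optimum $F^*$ maximizes the total score of the nodes it meets. Let $s'$ be $s$ increased by $\gamma$ at the leaves in $F^*$. Then $F^*$ is the unique maximizer for $s'$. Let $\hat s(v)$ be the largest $s'$-weight of a path from $v$ down to a leaf. Scores at least halve along such a path, so $s\le\hat s\le2s+\gamma$. If $\hat s(v)>3\gamma$, then the parent of $v$ has positive score, and hence a larger value. Thus $\hat s$ is $\gamma$-accurate.

Break ties in favor of higher levels, so that parents precede their children. Joining each node to its earliest child partitions the tree into paths, and the weight of a path is the value of its top node. The algorithm returns the ends of $k$ heaviest paths, and the nodes it meets are exactly the nodes of these paths.

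For $\lambda\ge0$, the nodes with $\hat s(v)-s'(v)\le\lambda<\hat s(v)$ are pairwise disjoint, and there is one on each path of weight greater than $\lambda$. Any $k$ points meet at most $k$ of them. Integrating over $\lambda$ shows that no $k$ points meet more $s'$-weight than the total of the $k$ heaviest paths. The output is therefore a maximizer, so it equals $F^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Let $B(\lambda)$ be the number of orphans with score at least $\lambda$. Then
\begin{equation}\label{eq:B}
A(\lambda)\le k+B(\lambda),\qquad \Phi(\Lambda)=\frac\tau{80}B\Big(\frac\tau{80}\Big)+\int_{\tau/80}^\Lambda B(\lambda)\,d\lambda .
\end{equation}
Let $\delta_c$ be the average distance from $D_c$ to $c$, and put
$$R_c=400(\kappa_c+\delta_c+\gamma/w_c),\qquad W=\sum_cw_cR_c\le400\Big(\sum_cw_c\kappa_c+\OPT+k\gamma\Big).$$

\textbf{Step 1: two nodes hold almost all of a cluster.} Let $j_c$ be the lowest level with $2^{j_c}\ge R_c$, or $L$ if there is none. Nodes of this level have diameter at most $2R_c$. At most a $1/400$ fraction of the triples in $D_c^3$ lie in three different nodes of this level. Let $a_c$ and $a'_c$ be the nodes of level $j_c$ holding the largest and second largest parts of $D_c$ (the second may be absent), and let $e$ be the fraction of $D_c$ outside them. A random triple lies in three different nodes with probability at least $e^2$. So $e\le0.05$, and $a_c$ holds at least $0.475w_c$ demands of $D_c$.

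By Markov's inequality, a node holding at least $0.18w_c$ demands of $D_c$ has a point within $6\delta_c$ of $c$. If its level is $j_c$, all its points are within $3R_c$ of $c$.

Call $c$ \textit{lost} if $\rho(c,F)>3R_c$. Then $a_c$ misses $F$. If $v$ is the highest ancestor of $a_c$ missing $F$, then $\rho(c,F)\le6\delta_c+2^{h_v+1}$. Let $\mathcal H$ be the set of these nodes $v$. They are pairwise disjoint, and there are no more of them than lost centers. The centers leading to a given $v$ have total weight at most $N_v/0.475$. Hence
\begin{equation}\label{eq:cost}
\cost(F,D)\le\OPT+\sum_cw_c\rho(c,F)\le\OPT+3W+5\sum_{v\in\mathcal H}s(v).
\end{equation}

\textbf{Step 2: rejected nodes force many heavy nodes.} Every node of $S$ meets $F$. If $S$ contains a node of value at most $3\gamma$, then every $v\in\mathcal H$ has $s(v)\le4\gamma$, and \eqref{eq:cost} proves the lemma. So assume that all values in $S$ exceed $3\gamma$.

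Any prefix whose values exceed $3\gamma$ is closed under taking parents. It therefore contains the earliest child of each of its non-minimal members. Consequently, for each member $v$, the point $\leaf(v)$ is also the leaf of a minimal member. We claim that, for $\lambda>4\gamma$ and $q\ge1$,
\begin{equation}\label{eq:exchange}
\text{if $q$ disjoint nodes have $s(v)\ge\lambda$ and $\leaf(v)\notin F$, then }A(\lambda/4)\ge k+q .
\end{equation}
Indeed, these nodes are outside $S$. The shortest prefix containing them contains $S$, and its values are at least $\lambda-\gamma>3\gamma$. Its members lead to at least $k+q$ different leaves, so it has at least $k+q$ minimal members. These are disjoint and have score at least $(\lambda-2\gamma)/2\ge\lambda/4$.

\textbf{Step 3: few centers are lost.} Call $c$ \textit{isolated} if $w_cr_c\ge\tau$ and $R_c\le r_c/8$. By \eqref{eq:tau}, at most $(\OPT+8W)/\tau$ centers are not isolated. For an isolated $c$, let $b_c$ be the ancestor of $a_c$ at the level $h$ with $r_c/8<2^h\le r_c/4$. This level exists and is at least $j_c$, because $r_c\ge4$ and $R_c\le r_c/8$. All points of $b_c$ are within $6\delta_c+r_c/4<r_c/2$ of $c$. So the nodes $b_c$ are disjoint, and all demands in $b_c$ belong to $D_c$. Also $s(b_c)\ge0.475w_cr_c/8\ge\tau/20$.

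Follow the leaf search from $b_c$ down to level $j_c$. If it chooses a child $u$, then accuracy gives $N_u\ge N_{u'}/2-w_c/400$ for every child $u'$ of the same node. While the current node contains $a_c$, the chosen child thus has at least $0.235w_c$ demands, and must contain $a_c$ or $a'_c$. If it contains only $a'_c$, then $a'_c$ has at least $0.185w_c$ demands. From then on each chosen child has at least $0.09w_c>ew_c$ demands, and so contains $a'_c$. In both cases $\rho(c,\leaf(b_c))\le3R_c$.

A lost isolated center therefore has $\leaf(b_c)\notin F$. If $\tau>80\gamma$, then \eqref{eq:exchange} and \eqref{eq:B} bound the number of such centers by $B(\tau/80)$. If $\tau\le80\gamma$, we use $|\mathcal H|\le k$. In either case,
$$\tau|\mathcal H|\le\OPT+8W+\tau B(\tau/80)+80k\gamma .$$

\textbf{Step 4: summing the losses.} Let $q(\lambda)$ count the nodes of $\mathcal H$ with score at least $\lambda$. For $\lambda>4\gamma$, \eqref{eq:exchange} gives $q(\lambda)\le B(\lambda/4)$, and it gives $q(\lambda)=0$ if also $\lambda\ge4\Lambda$. Thus
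$$\sum_{v\in\mathcal H}s(v)=\int_0^\infty q(\lambda)\,d\lambda\le\tau|\mathcal H|+4k\gamma+4\int_{\tau/4}^{\Lambda}B(\lambda)\,d\lambda\le\OPT+8W+80\Phi(\Lambda)+84k\gamma .$$
Substituting into \eqref{eq:cost} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}

\begin{proof}
(i) Let $j_1$ be the least integer with $2^{j_1}\ge240\beta\OPT/\eta$. By Lemma~\ref{lem:cuts}, with probability at least $1-\eta/10$ no demand is separated from its center at level $j_1$ or above. By \eqref{eq:tau}, there are $O(\log(Kn/\eta))$ levels $j<j_1$ with $2^j\ge\tau/(80n)$. For each such $j$ and each $c\in C$, the ball of radius $2^{j-J}$ around $c$ meets two nodes of level $j$ with probability at most $128K2^{-J}$, provided $2^J\ge64K$. A suitable $J=O(\log(Kk\log n/\eta))$ makes the sum of these probabilities at most $\eta/10$. So (i) fails with probability at most $\eta/5$.

(ii) Let $X$ be the sum of $2^j$ over all pairs $(x,j)$ such that $2^j<2^J\sigma_x$ and $x$ is separated from $c(x)$ at level $j$. By Lemma~\ref{lem:cuts}, $\E X=O(\beta J)\OPT$.

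Let $I=\{c:w_cr_c\le\tau\}$ and $\Lambda\ge4\tau$. Call $c\in I$ \textit{merged} if every node $v$ with $v\cap C=\{c\}$ satisfies $w_c2^{h_v}\le\Lambda/2$. If $|C|=1$, this always holds, since $2^L\le2\triangle$. Otherwise, failure implies that $c$ is separated from its nearest other center at the lowest level with $2^j>\Lambda/(2w_c)$. This has probability at most $48\beta\tau/\Lambda$. So the number $m$ of merged centers is at least $|I|/2$, except with probability $96\beta\tau/\Lambda$.

Assume (i), and consider disjoint nodes of score at least $\Lambda$. Suppose one of them contains no center, or contains a single center that is merged. Then at least half of its demands are separated from their centers, so it contributes at least $\Lambda/2$ to $X$. Each of the other nodes contains two merged centers or a center that is not merged. Hence
$$A(\Lambda)\le k-m/2+2X/\Lambda .$$
This is at most $k$ if $m\ge|I|/2$ and $X\le\Lambda|I|/8$. By \eqref{eq:tau} and Markov's inequality, the latter condition fails with probability $O(\beta J\tau/\Lambda)$. Take $\Lambda$ to be a sufficiently large constant times $\beta J\tau/\eta$.
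\end{proof}

\subsection{Proof of Lemma~\ref{lem:orphan}}

\begin{proof}
Let $M$ be the least power of two with $M\ge\max\{512,K,J,1/\eta\}$, so that $\log(\Lambda/\tau)=O(\log M)$. A \textit{pair} $(x,j)$ consists of a demand $x$ and a level $j$ at which the node of $x$ is an orphan of score at least $\tau/80$. Give it weight $2^j$. The score of such an orphan is the total weight of its pairs.

We count pairs only when $\mathcal G$ holds, so every pair has $2^j<2^J\sigma_x$. We never condition on $\mathcal G$: it only restricts the range of the sums below. We split the pairs into classes, placing each in the first class that applies.

\textbf{Class 1: low pairs,} those with $2^j<M^{16}\sigma_x$. By Lemma~\ref{lem:cuts}, their expected weight for a fixed $x$ is at most
$$\sum_{j:\,2^j<M^{16}\sigma_x}\min\{2^j,24\beta\sigma_x\}=O(\beta\sigma_x\log M).$$
At most $J$ levels remain for each $x$. At these levels, Lemma~\ref{lem:cuts}(a)--(c) apply to $Q_x=\{x,c(x)\}$, and every pair has $Z_j(Q_x)\ge1$.

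\textbf{Class 2: irregular pairs,} those for which $Z_j(Q_x)\ge2$, or a round $(i,t)$ with $i\ge j$ and $t>M$ cuts $Q_x$. Their expected weight for a fixed $x$ is at most
$$\sum_{j:\,2^j\ge M^{16}\sigma_x}(16K\sigma_x)^22^{-j}+O\big(JK(5/8)^M\sigma_x\big)=O(\sigma_x).$$

For each remaining pair, exactly one round $(i,t)$ with $i\ge j$ cuts $Q_x$, and $t\le M$. The earlier rounds of level $i$ miss $Q_x$, so this round separates $x$ from $c(x)$ at level $i$. By $\mathcal G$, we have $2^i<2^J\sigma_x$. Call $(\sigma_x,i,t)$ the \textit{type} of the pair. A \textit{group} consists of the demands whose pairs have the same node and the same type. Each node has at most $J^2M\le M^3$ groups.

\textbf{Class 3: pairs in wide groups,} where a group of type $(\sigma,i,t)$ is wide if its diameter exceeds $4M^{14}\sigma$. Fix $x,j,i,t$ and write $\sigma=\sigma_x$. Let $P,g,\theta,\Gamma$ refer to round $(i,t)$. We bound the probability that $(x,j)$ is in a wide group of this type.

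Among the points having the same labels as $x$ at all levels $i'\ge j$, $i'\ne i$, define two sets:
\begin{itemize}
\item $V^+$ contains those in $P(x)$ that are not captured before round $t$ at level $i$;
\item $V^-$ contains those that would get the same level-$i$ label as $x$ if round $t$ were skipped.
\end{itemize}
Neither set depends on the threshold or the perturbation of round $(i,t)$.

Suppose that the event occurs with $x\in\Gamma$. Then the node of $x$ is $V^+\cap\Gamma$. Every $x'$ in the group has $c(x')\in V^+\setminus\Gamma$, by \eqref{eq:deep} and because no other round at a level $\ge j$ cuts $Q_{x'}$. Put
$$Y=\{c\in C\cap V^+:\rho(x,c)>M^{14}\sigma\},\qquad G=\max_{c\in Y}g(c),\qquad\zeta=2K\sigma/2^i .$$
Since the group is wide, it contains some $x'$ with $\rho(x,x')>2M^{14}\sigma$, and then $c(x')\in Y$. By \eqref{eq:lip}, $G\ge g(x')-\zeta\ge\theta-\zeta$. Since the node is an orphan, $G<\theta$. Also $g(c(x))<\theta\le g(x)$. Therefore $Y\neq\emptyset$ and
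\begin{equation}\label{eq:tie}
|g(x)-\theta|\le\zeta,\qquad|g(x)-G|\le2\zeta .
\end{equation}
If instead $x\notin\Gamma$, then the node is $V^-\setminus\Gamma$, and every $x'$ in the group has $c(x')\in V^-\cap\Gamma$. We obtain \eqref{eq:tie} in the same way, with $Y$ defined from $V^-$ and with $G=\min_{c\in Y}g(c)$.

We now bound the probability of \eqref{eq:tie} for either definition of $G$. Consider the indices $a$ with $M^7\sigma<2^{i-a}\le M^{14}\sigma$. There are $7\log_2M$ of them, and all satisfy $1\le a\le\min\{i,J\}$. Except with probability $M^{-7}$, one of them has $\varphi_a(x)=1$. Take the first such $a$, and condition on everything except $\theta$ and $\xi=\xi_a(P_a(x))$.

The cluster $P_a(x)$ has diameter at most $M^{14}\sigma$, so it misses $Y$. Hence $G$ does not depend on $\xi$. In contrast, $g(x)$ is an affine function of $\xi$ with slope
$$\frac{2^{-a}}{4Ka^2}\ge\frac{M^7\sigma}{4KJ^2\,2^i}.$$
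The second condition in \eqref{eq:tie} therefore has probability at most $32K^2J^2M^{-7}\le32M^{-3}$. Whether or not such an $a$ exists, the first condition has probability at most $4\zeta$ over the independent threshold $\theta$. So \eqref{eq:tie} has probability $O(\zeta M^{-3})=O(\sigma2^{-i}M^{-2})$.

Multiply by $2^j$ and sum over $i\ge j$, over $t\le M$, and over the at most $J\le M$ values of $j$. The expected weight of Class 3 for a fixed $x$ is $O(\sigma_x)$.

\medskip
For the last three classes, let $m_x$ be the number of demands $y$ with $\sigma_y=\sigma_x$ and $\rho(x,y)\le4M^{14}\sigma_x$. This number does not depend on the tree. The group of each remaining pair $(x,j)$ has at most $m_x$ members.

\textbf{Class 4: light pairs,} those with $2^jm_x\le\tau/(160M^3)$. A group containing a light pair has weight at most $\tau/(160M^3)$. So the light pairs of a node have total weight at most $\tau/160$, which is at most half of its score.

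\textbf{Class 5: middle pairs,} those with $\tau/(160M^3)<2^jm_x\le M^{15}\Lambda$. For each $x$, this condition allows a fixed set of $O(\log M)$ levels. By Lemma~\ref{lem:cuts}, their expected weight is $O(\beta\sigma_x\log M)$.

\textbf{Class 6: heavy pairs,} those with $2^jm_x>M^{15}\Lambda$. Here we count nodes instead of weight. Fix $\sigma>0$ and scan the demands $y$ with $\sigma_y=\sigma$ in decreasing order of $m_y$. Select $y$ if it is more than $8M^{14}\sigma$ away from all demands selected so far. The sets counted by $m_y$ are disjoint for the selected $y$, so $\sum_ym_y\le|\{x:\sigma_x=\sigma\}|$. Every $x$ with $\sigma_x=\sigma$ lies in the ball of radius $8M^{14}\sigma$ around a selected $y$ with $m_y\ge m_x$.

This ball contains $c(y)$, so at each level at least one node meeting it is not an orphan. For $2^j\ge M^{16}\sigma$, Lemma~\ref{lem:cuts}(a) applies to the ball, and bounds the expected number of level-$j$ orphans meeting it by $1024KM^{14}\sigma/2^j$. Summing over those levels that also satisfy $2^j>M^{15}\Lambda/m_y$ gives $O(\sigma m_y/\Lambda)$. Now sum over $y$ and $\sigma$. The expected number of nodes with a heavy pair is $O(\OPT/\Lambda)$, and each contributes at most $\Lambda$ to $\Phi(\Lambda)$.

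\medskip
Every other node counted in $\Phi(\Lambda)$ has score at most twice the weight of its pairs in Classes 1, 2, 3 and 5. Since $\sum_x\sigma_x\le2\OPT$, we conclude that $\E[\Phi(\Lambda)\mathbf1_{\mathcal G}]=O(\beta\log M)\OPT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose first that $\OPT>0$. By Lemma~\ref{lem:cuts}, a triple of diameter $\sigma$ lies in three different nodes of level $j$ with probability at most
$$\min\{1,\ 24\beta\sigma/2^j,\ (32K\sigma/2^j)^2\}.$$
Multiplying by $2^j$ and summing over $j$ gives $O(\beta\sigma\log K)$. The average diameter of a triple in $D_c^3$ is at most $3\delta_c$, so $\E\sum_cw_c\kappa_c=O(\beta\log K)\OPT$.

By this bound, Lemmas~\ref{lem:range} and~\ref{lem:orphan}, and Markov's inequality, with probability at least $1-\eta$ the event $\mathcal G$ holds and
$$\sum_cw_c\kappa_c+\Phi(\Lambda)=O\Big(\frac\beta\eta\log\frac{KJ}\eta\Big)\OPT .$$
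This event does not depend on $\gamma$ or $\hat s$. Lemma~\ref{lem:search} and the bound on $J$ give the stated inequality.

If $\OPT=0$, then $\kappa_c=\delta_c=0$ for all $c$, and $A(\lambda)\le k$ for all $\lambda>0$. Steps 1 and 2 of the proof of Lemma~\ref{lem:search}, which do not use $\tau$, show that every node of $\mathcal H$ has score at most $4\gamma$. Then \eqref{eq:cost} gives $\cost(F,D)=O(k\gamma)$.

For exact counts, take $\gamma=0$. For tree optima, apply Lemma~\ref{lem:rank} and let $\gamma\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By averaging, it suffices to give a random $D$ that defeats each fixed tree with probability at least $0.9$. Draw two nearby \textit{twins} $x,y$, with $x$ uniform in $U$, and give each multiplicity $2$. Add $k-1$ independent uniform \textit{decoys}, each with multiplicity $1$. Then $\OPT\le2\rho(x,y)$.

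\textbf{When a decoy is omitted.} Suppose that the $k+1$ locations are distinct, and that the lowest node containing both twins also contains a decoy. We show that both methods output all these locations except one decoy.

Both methods output only demand locations. The search does so because it visits only nodes of positive score. In a tree optimum, a center at any other point could be moved to the nearest demand it serves, or to an uncovered demand if it serves none. Since $\rho^T$ is an ultrametric, this would reduce the cost.

Suppose that the omitted location is a twin, say $x$. The lowest node $v$ containing $x$ and another demand location contains a decoy $z$. Omitting $x$ costs $2\rho^T(x,z)$ in the tree, while omitting $z$ costs at most $\rho^T(x,z)$. This rules out a tree optimum.

For the search, the child of $v$ containing $x$ has score $2^{h_v}$ and misses $F$. So all nodes of $S$ have score at least $2^{h_v}$. Let $u$ be the minimal member of $S$ with $\leaf(u)=z$. It contains no demand location other than $z$ and possibly $x$. If $u$ is strictly below $v$, its score is at most $2^{h_v-1}$. Otherwise the leaf search from $u$ ends at $x$. Both cases are contradictions.

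\textbf{The probability of this event.} Suppose that $\Pr[y\in Q\mid x\in Q]\le0.02$ for every nonempty $Q$ with $|Q|\le q|U|$. The maximal nodes of size at most $q|U|$ are disjoint, so the twins share such a node with probability at most $0.02$. Their lowest common node therefore contains a decoy, except with probability $0.02+(1-q)^{k-1}$.

(a) Obtain $y$ by flipping each coordinate of $x$ independently with probability $p=200/d$. The small-set expansion theorem \citep[Chapter 9]{OD14} states that $\Pr[x,y\in Q]\le(|Q|/2^d)^{1/(1-p)}$. With $q=k^{-1/2}$, the conditional probability above is at most $q^p\le e^{-5}<0.02$, and $(1-q)^{k-1}\to0$ as $d\to\infty$. The twins differ in between $1$ and $20000$ coordinates, except with probability $e^{-200}+0.01$. By Hoeffding's inequality, every other pair of locations differs in at least $d/4$ coordinates, except with probability $(k+1)^2e^{-d/8}\to0$. So with probability at least $0.9$, the output costs $\Omega(\sqrt d)$ while $0<\OPT=O(1)$.

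(b) Take a regular graph of constant degree whose nontrivial normalized eigenvalues are at most $0.01$ in absolute value, and let $(x,y)$ be a random oriented edge. The expander mixing lemma gives $\Pr[y\in Q\mid x\in Q]\le|Q|/n+0.01$ \citep{HLW06}. Take $q=0.01$ and $k=500$, so that $(1-q)^{k-1}<0.01$. Since the degree is constant, all pairs of locations other than the twins are $\Omega(\log n)$ edges apart with probability tending to $1$. The error is thus $\Omega(\log n)$ with probability at least $0.9$.
\end{proof}

\end{document}
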